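# Oscillations without an active negative cycle in threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Stable oscillations require a negative feedback cycle in the wiring of a network. The local form of Thomas' conjecture asks for more: such a cycle should appear in the Jacobian matrix at some state. Zang, Liu, Helson and Kumar studied this conjecture in threshold-linear networks made of a single cycle. Here we determine how far it extends among threshold-linear networks without delays or self-connections, in terms of the number of mixed nodes (nodes that excite some targets and inhibit others). On the whole phase space, the conjecture holds with at most two mixed nodes and fails with three. When only non-negative rates are allowed, it holds with no mixed node and fails with one. We also construct a 32-node network with bounded trajectories, a stable limit cycle and a single fixed point, which is unstable. Almost none of its trajectories converge, yet its Jacobian matrix contains no negative cycle at any state.

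## Introduction

The origin of a biological rhythm is usually sought in a negative cycle, that is, a directed cycle with an odd number of inhibitory connections. Thomas (1981) conjectured that such a cycle is necessary for stable oscillations. Snoussi (1998) and Gouzé (1998) proved this for smooth systems whose interactions have fixed signs.

In a non-linear network, however, the interactions at work depend on the state. A neural population below threshold, for instance, does not transmit small changes of its input. The *local* conjecture states that a system with a stable limit cycle has a state at which its Jacobian matrix contains a negative cycle of at least two nodes (Kaufman et al., 2007). If it is true, the feedback behind a rhythm can be found by linearising at a suitable state.

Richard and Comet (2011) refuted the local conjecture for unrestricted vector fields. Its discrete versions fail too, both for multi-valued networks (Richard, 2010) and for Boolean networks (Ruet, 2017). These results do not decide it for a given model of neural activity.

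Zang et al. (2023) took up the question for the threshold-linear network (TLN). They analysed acyclic networks and single cycles of excitatory and inhibitory nodes, and applied the resulting odd cycle rule to the basal ganglia. Since then, Retnaraj et al. (2026) have enlarged the region of global stability for the three-node cycle. Sabău (2026) has found an oscillating TLN all of whose Jacobian matrices are stable, but that network has a negative cycle in the Jacobian matrix at its fixed point. To our knowledge, the local conjecture has remained undecided for general TLNs.

Here we show that it is false for TLNs, even when the only fixed point is unstable. For networks without self-connections, we also find exactly how many nodes must violate Dale's law for a counterexample to exist: three on the whole phase space, and one on the set of non-negative rates.

## Results

### Structural conditions for an active negative cycle

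#### Intuition behind the analytical results

A cycle appears in the Jacobian matrix of a TLN when all its nodes are above threshold together. Under Dale's law this is easy to arrange. Raising the excitatory rates and lowering the inhibitory rates increases every input at once.

A mixed node can prevent this, because it pushes one target above threshold while pushing another below. If both targets lie on a cycle, the cycle may always be interrupted somewhere. A signal can still go round it in stages, provided that the nodes between the interruptions hold the signal long enough. The difficulty is that the connections which interrupt one negative cycle create new cycles. Each of these must be positive or always interrupted too.

#### Threshold-linear network model

The network TLN$(W,b)$ follows

$$\dot z_i=-z_i+[I_i(z)]_+,\qquad I_i(z)=\sum_{j=1}^nW_{ij}z_j+b_i,\qquad i=1,\dots,n,\tag{1}$$

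where $[\cdot]_+=\max\{\cdot,0\}$. Throughout, there are no self-connections: $W_{ii}=0$. There is a connection $j\to i$ when $W_{ij}\ne0$. Cycles are directed and do not repeat nodes, and the sign of a cycle is the product of the signs of its weights.

Node $j$ is *mixed* if column $j$ of $W$ has both a positive and a negative entry. Dale's law says that no node is mixed.

Node $i$ is *active* at the state $z$ if $I_i(z)>0$ and *silent* if $I_i(z)<0$. A cycle is *active* if all its nodes are active, and *broken* if one of them is silent. Where no input vanishes, the cycles of the Jacobian matrix are exactly the active cycles. Both definitions use strict inequalities, so our results do not depend on a convention for the derivative at threshold.

A *stable limit cycle* is a non-constant, orbitally asymptotically stable periodic orbit. We consider two phase spaces, $\mathbb R^n$ and the forward-invariant orthant $\mathbb R^n_+$.

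### Analytical results

**Theorem 1.** *Assume that TLN$(W,b)$ has no self-connections and has a stable limit cycle.*

*(a) If at most two nodes are mixed, some negative cycle is active on a non-empty open subset of $\mathbb R^n$.*

*(b) If no node is mixed, some negative cycle is active on a non-empty open subset of $\mathbb R^n_+$.*

Neither bound can be improved.

**Theorem 2.** *There are two TLNs, each with 24 nodes, no self-connections, bounded trajectories and a stable limit cycle, with the following properties.*

*(a) The first has three mixed nodes, and every negative cycle is broken at every state of $\mathbb R^{24}$.*

*(b) The second has one mixed node, and every negative cycle is broken at every state of $\mathbb R^{24}_+$.*

One might try to save the conjecture by requiring that the network have no stable fixed point. This fails as well.

**Theorem 3.** *There is a TLN with 32 nodes, twelve of them mixed, and no self-connections, such that*

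- *every negative cycle is broken at every state of $\mathbb R^{32}$;*
- *all trajectories are bounded and there is a stable limit cycle;*
- *there is exactly one fixed point, and it is unstable;*
- *the initial states of convergent trajectories form a set of measure zero.*

*Remark 1.* Bounded trajectories and a unique unstable fixed point are the conclusions that Zang et al. (2023) obtain for a strong odd cycle. The network of Theorem 3 has the same properties although only positive cycles are ever active.

*Remark 2.* On $\mathbb R^n$, the active positive cycles cannot be removed as well. A shortest cycle of any sign has no chord, so the corresponding principal submatrix of $W$ is invertible and the cycle is active somewhere. A TLN with no active cycle anywhere is therefore acyclic, and its nodes converge one after another, as in Theorem 1 of Zang et al. (2023).

*Remark 3.* If $W$ is invertible, all nodes are active at some point of $\mathbb R^n$. Every counterexample on $\mathbb R^n$ therefore needs an exact linear relation between the rows of $W$. The example on the orthant uses only an inequality.

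### Intuition behind the proof of the theorems

If a cycle is never active on $\mathbb R^n$, a positive combination of the inputs of some of its nodes is constant. On a shortest negative cycle this combination must involve at least three nodes, and the predecessor of each is mixed. This gives Theorem 1(a).

Our examples on $\mathbb R^n$ place such a triple on every negative cycle. Two of the three nodes act as gates. The third belongs to a mutually inhibiting pair that works as a slow memory. On the limit cycle the memory is active and the gates open in turn. At any state where both gates are open, the memory node is silent.

## Discussion

### Dale's law and the odd cycle rule

For TLNs whose nodes are purely excitatory or purely inhibitory, such as those built on the basal ganglia diagram of Zang et al. (2023), Theorem 1 justifies the local reading of the odd cycle rule. It does not place the active negative cycle on the limit cycle itself.

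Mixed nodes arise naturally when one node stands for a region containing several cell types. For such models, linearisation can miss the feedback responsible for a rhythm. In the network of Theorem 3, every Jacobian matrix has only positive cycles. The negative cycles appear only when connections seen at different states are put together.

### Limits of the constructions

The parameters of our networks are chosen through successive limits, and we give no numerical values for them. We do not claim that 24 and 32 nodes are minimal. The least number of mixed nodes compatible with the four properties in Theorem 3 lies between three and twelve, and we have not determined it.

## Methods

### Modules

Each network is assembled from modules. Module $i$ has four nodes $g_i,v_i,y_i,x_i$, which obey eq. 1 with inputs

$$\begin{aligned}I(g_i)&=1-U_i/\eta,& I(v_i)&=1-g_i,\\ I(y_i)&=1-(1-2\varepsilon)x_i-2\varepsilon v_i,& I(x_i)&=1-y_i.\end{aligned}\tag{2}$$

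The *drive* $U_i$ is an affine function of nodes in other modules. Thus a module is entered only through its gate $g_i$, and all its internal connections are inhibitory.

The drives contain a third parameter $K$. We first take $K$ large, then $\eta>0$ small, and finally $\varepsilon>0$ small.

### Networks

**Network 1** (Theorem 2a) has six modules, with

$$\begin{aligned}U_1&=x_4+1-(1-2\varepsilon)x_6-K^{-2},&U_2&=x_1-1+K^{-3},\\ U_3&=x_2-K^{-2},&U_4&=x_3-1+K^{-2},\\ U_5&=2K^{-2}-x_4-2\varepsilon v_6,&U_6&=y_5-\tfrac14.\end{aligned}$$

Its only excitatory connections are $x_6\to g_1$, $x_4\to g_5$ and $v_6\to g_5$. Their three sources are the mixed nodes.

**Network 2** (Theorem 2b) differs from Network 1 only in

$$U_1=x_4+y_6-K^{-2},\qquad U_5=2K^{-2}-x_4.$$

Its only excitatory connection is $x_4\to g_5$.

**Network 3** (Theorem 3) has eight modules $p_i,q_i$, with $i$ taken modulo 4, and

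$$U_{p_i}=2-K^{-1}-x_{p_{i+2}}-(1-2\varepsilon)x_{q_{i-1}},\qquad U_{q_i}=x_{p_i}-\tfrac12-2\varepsilon v_{q_{i+1}}.$$

Its mixed nodes are $x_{p_i}$, $x_{q_i}$ and $v_{q_i}$.

The logical skeleton of Network 3, four units each inhibiting the next two, is the starting point of the Boolean counterexample of Ruet (2017). The idea of interrupting a cycle by two connections of opposite sign from one source is that of the delocalizing triples of Richard and Ruet (2013). On $\mathbb R^n$, excluding pairs of nodes is not enough, as the proof of Theorem 1(a) shows. We use instead the three-node identities in eqs. 7 and 8 below.

# Appendix 1

## Proof of Theorem 1

We need the classical global rule in a form that covers eq. 1 and the boundary of the orthant. The argument comes from the theory of monotone systems (Hadeler and Glas, 1983; Sontag, 2007). Every periodic orbit of eq. 1 lies in $\mathbb R^n_+$, because $\dot z_i\ge-z_i$.

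**Lemma 1.** *If a non-constant periodic orbit of a TLN attracts a neighbourhood of itself in $\mathbb R^n_+$, the network has a negative cycle.*

*Proof.* Suppose there is none. Choose a strongly connected component $S$ on which the orbit is non-constant, while it is constant on all nodes upstream of $S$. Perturbing only the nodes of $S$, we obtain a TLN on $S$ with a non-constant $T$-periodic solution $\gamma$ that attracts a neighbourhood in $\mathbb R^S_+$.

Every closed walk in $S$ is positive. So all paths from a fixed root to node $i$ have the same sign $s_i$, and $s_is_jW_{ij}\ge0$ on $S$. By Kamke's comparison theorem, the flow $\Phi$ preserves the order defined by $z\preceq z'$ when $s_i(z'_i-z_i)\ge0$ for all $i$.

Let $w$ be the least upper bound of $\{\gamma(t):|t|\le\delta\}$ in this order. It belongs to $\mathbb R^S_+$, and for small $\delta$ it is attracted to $\gamma$. A subsequence of $\Phi_{kT}(w)$ therefore converges to a point $\gamma(\tau)$, and $\gamma(\tau)\succeq\gamma(t)$ for all $|t|\le\delta$.

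Choose such a $t$ with $\gamma(t)\ne\gamma(\tau)$. Then $\gamma(\tau+r)\succeq\gamma(t+r)$ for all $r\ge0$. Both sides have the same mean over a period, so they are equal, a contradiction. □

*Proof of Theorem 1.* (a) By Lemma 1 there is a negative cycle. Let $C$ be a shortest one, and write $W_i$ for row $i$ of $W$. If some $z$ satisfies $W_iz>0$ for all $i\in C$, then $C$ is active near a large multiple of $z$, and we are done.

Otherwise, Gordan's theorem of the alternative gives a non-empty set $D\subset C$ and numbers $c_i>0$ with

$$\sum_{i\in D}c_iW_i=0.$$

For $i\in D$, let $i^-$ be its predecessor on $C$. The entry $W_{ii^-}\neq0$ must be cancelled by an entry of opposite sign in the same column. Hence $|D|\ge2$ and $i^-$ is mixed. These predecessors are distinct, so $D$ has exactly two elements $i,j$.

Now $W_j$ is a negative multiple of $W_i$. The connections $i^-\to j$ and $j^-\to i$ therefore exist, with signs opposite to those of $i^-\to i$ and $j^-\to j$. Substituting the former two for the latter two splits $C$ into two shorter cycles. Each has at least two nodes, since there are no self-connections. The product of their signs is the sign of $C$, so one of them is negative. This contradicts the choice of $C$.

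(b) Let $V$ be the set of nodes that are active somewhere in $\mathbb R^n_+$. Replacing the inputs of all other nodes by zero does not change the flow on the orthant. By Lemma 1, $V$ contains a negative cycle.

Give a common large rate to all nodes with an excitatory output, and rate zero to the others. A node of $V$ that receives excitation is then active. A node of $V$ that receives none has $b_i>0$ and is also active. Thus all of $V$ is active at this state and near it. □

## Background on the reduction to a switching system

Let $u_i(x)$ be the drive $U_i$ evaluated at $\varepsilon=0$ and $y=1-x$. It is affine and does not depend on $x_i$. Let $H$ be the unit step and $\sigma(r)=\min\{[r]_+,1\}$. We pass from the *switching system*

$$\dot x_i=-x_i+H(u_i(x))\tag{3}$$

to the *ramp system*

$$\dot x_i=-x_i+\sigma(u_i(x)/\eta),\tag{4}$$

and then to the TLN.

Return maps of switching systems with equal decay rates are fractional linear (Glass and Pasternack, 1978). We use the following form of this fact. Call $a_i=H(u_i)$ the *target* of $x_i$, and set

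$$E=\exp(t),\qquad R_i=\begin{cases}Ex_i&\text{if }a_i=0,\\ E(1-x_i)&\text{if }a_i=1.\end{cases}$$

Then $R_i$ is constant while $a_i$ is constant. When $a_i$ switches at the value $E$,

$$R_i\longmapsto E-R_i.\tag{5}$$

Between switches, $u_i=u_i(a)-\beta_i(R)/E$, where $\beta_i$ is linear. So each switching value of $E$ is linear in $R$. A given sequence of switches that restores the targets therefore acts as $R\mapsto MR$ for a matrix $M$. A solution of period $\log\lambda$ with that sequence satisfies $MR=\lambda R$.

We call a periodic solution of eq. 3 *regular* if

- it lies in the open unit cube;
- the $u_i$ vanish finitely often per period, one at a time and with non-zero derivative;
- $\lambda$ is a simple eigenvalue of $M$, and all other eigenvalues have smaller modulus.

**Lemma 2.** *If eq. 3 has a regular periodic solution, then for small $\eta$ eq. 4 has a periodic orbit in the open unit cube. The derivative of its return map has spectral radius below 1, and along the orbit each $u_i$ takes the values $0$ and $\eta$ finitely often per period.*

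*Proof.* Start near the given solution, away from its switches. While $u_i$ crosses $[0,\eta]$, the other targets are constant. Since $u_i$ does not depend on $x_i$, we have exactly

$$u_i=\alpha(1-E_0/E)$$

during the crossing. Here $\alpha=u_i(a)\ne0$, and $E_0$ is the switching value that eq. 3 would give from the current $R$.

The derivative of $Ex_i$ with respect to $E$ is $\sigma(u_i/\eta)$. This is a function of $E/E_0$ alone, and it differs from a step only when $E/E_0=1+O(\eta)$. Integrating, we find that the state after the crossing is the one produced by an instantaneous switch at $\kappa E_0$. The constant $\kappa=1+O(\eta)$ does not depend on $R$.

The crossings are transversal and distinct, so their order persists for small $\eta$ and nearby initial states. One round thus acts by a matrix $M_\eta\to M$. Its dominant eigenvector gives the periodic orbit.

Between switches, trajectories run along rays from the point $a$. The return map is therefore the action of $M_\eta$ on rays. Its multipliers are the other eigenvalues of $M_\eta$ divided by the dominant one. □

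The next lemma is a piecewise-linear version of a classical singular perturbation theorem (Anosov, 1960). We prove it because the smooth theorem does not apply directly. Consider

$$\dot s=L(s,f),\qquad \varepsilon\dot f_j=k_j\Big(-f_j+\varphi_j\big(\ell_j(s,f_1,\dots,f_{j-1})+\varepsilon m_j(s,f)\big)\Big),\tag{6}$$

where $L$ is linear, $\ell_j$ and $m_j$ are affine, $k_j>0$, and each $\varphi_j$ is the identity or $[\cdot]_+$. At $\varepsilon=0$, the equations for $f$ determine $f=h(s)$ recursively.

**Lemma 3.** *Assume that $\dot s=L(s,h(s))$ has a non-constant periodic solution $\gamma$ whose return map has a derivative of spectral radius below 1. Assume that along $(\gamma,h(\gamma))$ the argument of each $[\cdot]_+$ vanishes finitely often per period. Then for small $\varepsilon$, eq. 6 has a stable limit cycle, which tends to $(\gamma,h(\gamma))$ as $\varepsilon\to0$.*

*Proof.* Let $T$ be the period. Choose the time origin so that no argument of $[\cdot]_+$ vanishes at $t=0$. Let $J$ be the set of times in $(0,T+1)$ at which none vanishes, and put $z_0=(\gamma(0),h(\gamma(0)))$. All limits below are along arbitrary sequences with $\varepsilon\to0$ and initial states tending to $z_0$.

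We use the following facts about $\varepsilon\dot\phi=k(w-\phi)$, which follow from variation of constants. First, $|\phi(t)|\le|\phi(0)|+\sup_{[0,t]}|w|$. Second, suppose the data are bounded and $w$ converges locally uniformly to a continuous function on an open set of positive times. Then $\phi$ does too, with the same limit. The convergence is uniform up to $t=0$ if that of $w$ is and $\phi(0)-w(0)\to0$.

*1. Solutions.* Applying the first fact to $f_1,f_2,\dots$ in turn gives

$$\sup_{[0,t]}|f|\le c\Big(1+\sup_{[0,t]}|s|+\varepsilon\sup_{[0,t]}|f|\Big).$$

We absorb the last term. By Gronwall's inequality, $s$, $f$ and $\dot s$ are then uniformly bounded on $[0,T+1]$.

If $\bar s$ is a uniform subsequential limit of $s$, the second fact gives $f\to h(\bar s)$ uniformly. So $\bar s$ solves the reduced equation and equals $\gamma$. Hence $(s,f)\to(\gamma,h(\gamma))$ and $\dot s\to\dot\gamma$ uniformly.

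*2. Differences.* Divide the difference of two such solutions by its initial norm, and call the result $(\xi,\zeta)$. It solves the homogeneous linear version of eq. 6, with $\varphi_j$ replaced by a slope $\theta_j(t)\in[0,1]$. By step 1, on each compact subset of $J$ these slopes eventually equal the slopes along $(\gamma,h(\gamma))$.

Pass to a subsequence with $\xi(0)\to\xi_0$. The argument of step 1, with dominated convergence in the equation for $\xi$, gives

$$(\xi,\zeta)(t)\to\big(\Psi(t)\xi_0,\ Dh(\gamma(t))\Psi(t)\xi_0\big)$$

locally uniformly on $J$. Here $\Psi$ is the fundamental matrix of the reduced equation linearised along $\gamma$.

*3. Velocities.* On a fixed interval around $T$, the solutions eventually obey an affine system. Differentiating it gives

$$\varepsilon\ddot f=(F+O(\varepsilon))\dot f+(G+O(\varepsilon))\dot s,$$

where $F$ is triangular with diagonal entries $-k_j$, and $-F^{-1}G=Dh$. At the start of the interval $\dot f=O(1/\varepsilon)$, and this contribution decays exponentially at a rate of order $1/\varepsilon$. Hence $\dot f\to Dh\,\dot\gamma$ uniformly near $T$.

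*4. Return map.* Take a hyperplane through $\gamma(0)$ transversal to $\gamma$, and use its product with the space of $f$ as a section. By step 1, the return map $\mathcal P_\varepsilon$ with return time near $T$ is defined near $z_0$, and $\mathcal P_\varepsilon(z_0)\to z_0$.

For two solutions $z,z'$ with return times $t,t'$, the difference of the return points is

$$[z(t)-z'(t)]+[z'(t)-z'(t')].$$

Step 2 describes the first bracket. By step 3, the second equals $(t-t')\big((\dot\gamma(0),Dh\,\dot\gamma(0))+o(1)\big)$. Their sum is parallel to the section, which determines $t-t'$ to first order. Therefore, as $\varepsilon\to0$ and the initial points $z,z'$ tend to $z_0$,

$$\mathcal P_\varepsilon(z)-\mathcal P_\varepsilon(z')=\Lambda(z-z')+o(|z-z'|),\qquad \Lambda(\xi,\zeta)=\big(\Pi\Psi(T)\xi,\ Dh\,\Pi\Psi(T)\xi\big),$$

where $\Pi$ projects onto the hyperplane along $\dot\gamma(0)$.

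The same computation for the reduced equation shows that $\Pi\Psi(T)$ is the derivative of its return map. So $\Lambda$ has spectral radius below 1, and $\|\Lambda\|<1$ in a suitable norm. For small $\varepsilon$, $\mathcal P_\varepsilon$ is then a uniform contraction of a fixed small ball around $z_0$ into itself. Its fixed point tends to $z_0$ and gives the limit cycle. □

**Lemma 4.** *A network made of the modules in eq. 2, with the drives given in Methods, has bounded trajectories. If its switching system has a regular periodic solution, then it has a stable limit cycle for small $\eta$ and then small $\varepsilon$.*

*Proof.* All rates are bounded below, since $\dot z_i\ge-z_i$. The nodes $v_i,y_i,x_i$ receive only inhibition, so they are bounded above. The gates receive input only from these nodes, so they are bounded too.

Measure time in units of $1/\varepsilon$ and put $s_i=(1+x_i-y_i)/2$. Where all $x_i$ and $y_i$ are active, the network reads

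$$\dot s_i=v_i-x_i,\quad \varepsilon\dot x_i=2(s_i-x_i),\quad \varepsilon\dot g_i=-g_i+[1-U_i/\eta]_+,\quad \varepsilon\dot v_i=-v_i+[1-g_i]_+.$$

This has the form of eq. 6, with the fast variables ordered as all $x_i$, then all $g_i$, then all $v_i$.

At $\varepsilon=0$ we get $x=s$ and $v_i=\sigma(u_i(s)/\eta)$, so the reduced equation is eq. 4. The arguments of $[\cdot]_+$ vanish exactly when $u_i\in\{0,\eta\}$. Lemmas 2 and 3 now give a stable limit cycle. Along it, $I(x_i)\to\gamma_i>0$ and $I(y_i)\to1-\gamma_i>0$ uniformly, so the displayed system agrees with the TLN in a neighbourhood of the cycle. □

## Proof of Theorem 2

**1. Negative cycles.** The only cycle inside a module is $x_i\leftrightarrow y_i$, which is positive. Any other cycle passes through the gate of each module it visits.

Consider a step from gate $g_j$ to gate $g_i$. If it leaves module $j$ through $x_j$ or $v_j$, its sign is that of the corresponding coefficient in $U_i$. If it leaves through $y_j$, its sign is the opposite one.

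In Network 1, the cycles between modules are:

- $1\to2\to3\to4\to1$, which is positive;
- $5\to6\to5$, which has two negative steps and is positive;
- $1\to2\to3\to4\to5\to6\to1$, which has three negative steps and is negative.

The negative cycle contains $g_1$, $g_5$ and $y_6$. At every state,

$$\eta I(g_1)+\eta I(g_5)+I(y_6)=2\eta-K^{-2}<0,\tag{7}$$

so one of these three nodes is silent.

Network 2 has the same cycles between modules, except for $5\to6\to5$. On the orthant,

$$\eta I(g_1)+\eta I(g_5)=2\eta-K^{-2}-y_6<0,$$

so its negative cycle is broken there.

**2. Switching sequence.** The two networks have the same switching system:

$$\begin{aligned}u_1&=x_4+1-x_6-K^{-2},&u_2&=x_1-1+K^{-3},&u_3&=x_2-K^{-2},\\ u_4&=x_3-1+K^{-2},&u_5&=2K^{-2}-x_4,&u_6&=\tfrac34-x_5.\end{aligned}$$

Start with targets $(1,1,1,0,0,1)$. Let target $i$ switch at $E=A_i$ and switch back at $E=B_i$, in the order of Table 1. The formulas in the table follow by solving $u_i=0$ and using eq. 5. For the last column, write

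$$R=(K^{-4}r_1,\ K^{-1}r_2,\ K^{-1}r_3,\ K^{-2}r_4,\ K^{-3}r_5,\ K^{-3}r_6).$$

**Appendix 1, Table 1.** Switching values for Networks 1 and 2.

| Switch | Exact value | Leading term as $K\to\infty$ |
|---|---|---|
| $A_5$ | $K^2R_4/2$ | $r_4/2$ |
| $A_1$ | $K^2(R_4+R_6)$ | $r_4$ |
| $A_2$ | $(A_1-R_1)/(1-K^{-3})$ | $r_4$ |
| $A_6$ | $4(A_5-R_5)$ | $2r_4$ |
| $B_1$ | $(A_6-R_6-R_4)/(1-K^{-2})$ | $2r_4$ |
| $A_4$ | $K^2R_3$ | $Kr_3$ |
| $B_5$ | $(A_4-R_4)/(1-2K^{-2})$ | $Kr_3$ |
| $B_6$ | $\frac43(B_5-A_5+R_5)$ | $\frac43Kr_3$ |
| $A_3$ | $K^2(A_2-R_2)$ | $K^2r_4$ |
| $B_4$ | $(A_3-R_3)/(1-K^{-2})$ | $K^2r_4$ |
| $B_2$ | $K^3(B_1-A_1+R_1)$ | $K^3r_4$ |
| $B_3$ | $(B_2-A_2+R_2)/(1-K^{-2})$ | $K^3r_4$ |

One round gives $(MR)_i=B_i-A_i+R_i$. In the coordinates $r$, the matrix $K^{-4}M$ thus converges to

$$r\longmapsto(r_4,r_4,r_4,r_4,r_3,\tfrac43r_3),$$

whose eigenvalues are $1,0,0,0,0,0$. For large $K$, $M$ therefore has a simple, strictly dominant eigenvalue $\lambda\sim K^4$, with eigenvector $r\to(1,1,1,1,1,\frac43)$. We fix this eigenvector.

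**3. Order of the switches.** The leading terms give $B_3<\lambda A_5$ and the order of the table, apart from five ties. These are resolved by

$$A_2-A_1=\frac{A_1-r_1/K}{K^3-1},\qquad B_1-A_6=\frac{A_6-A_1}{K^2-1},\qquad B_5-A_4=\frac{2(A_4-A_5)}{K^2-2},$$

$$B_4-A_3=\frac{A_3-A_4}{K^2-1},\qquad B_3-B_2=\frac{B_2-A_3}{K^2-1},$$

all of which are positive. Repeating the schedule with factor $\lambda$ defines a periodic solution of $\dot x=-x+a(t)$. It lies in the open unit cube, because every target takes both values.

**4. Consistency.** It remains to check that $a_i=H(u_i)$ along this solution.

For $i\ge2$, $u_i$ depends on one coordinate, which has one increasing and one decreasing phase per period. So $A_i$ and $B_i$ are its only zeros in a period, and they are transversal. At their respective $A_i$, the functions $u_2,u_3,u_6$ decrease and $u_4,u_5$ increase, as the targets require.

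For $u_1$ we split the period into four intervals.

- On $[A_5,A_6]$ it decreases and vanishes at $A_1$.
- On $[A_6,A_4]$ it is affine in $1/E$ and starts negative, so it crosses zero upwards at $B_1$ only.
- On $[A_4,B_5]$ it increases, since $x_4$ rises and $x_6$ falls.
- On $[B_5,\lambda A_5]$ we have $u_5\le0$, so $u_1=K^{-2}+1-x_6-u_5>0$.

The solution is therefore regular, and Lemma 4 completes the proof. □

## Proof of Theorem 3

**1. Negative cycles.** The steps between modules are $p_i\to q_i$, which is positive, and

$$p_i\to p_{i+2},\qquad q_i\to q_{i-1},\qquad q_i\to p_{i+1},$$

which are negative. At every state,

$$\eta I(g_{p_{i+1}})+\eta I(g_{q_{i-1}})+I(y_{q_i})=2\eta+K^{-1}-\tfrac12<0.\tag{8}$$

Let $C$ be a cycle between modules that is unbroken at some state. The step $q_i\to p_{i+1}$ passes through $y_{q_i}$ and $g_{p_{i+1}}$, so eq. 8 gives the following rule.

(∗) *If $C$ uses the step $q_i\to p_{i+1}$, it does not visit $q_{i-1}$.*

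If $C$ visits only $p$-modules it has two steps, and if it visits only $q$-modules it has four. In both cases it is positive. Otherwise it consists of steps $p_i\to p_{i+2}$ and excursions

$$p_j\to q_j\to\dots\to q_{j-k}\to p_{j-k+1},\qquad 0\le k\le3.$$

Rule (∗) excludes $k=3$. An excursion with $k=1$ is the whole cycle and is positive.

Suppose that all excursions have $k=0$ or $k=2$. They change the parity of the index, whereas the steps $p_i\to p_{i+2}$ preserve it. So one excursion starts at an even index and another at an odd index. An excursion with $k=2$ visits three $q$-modules and, by (∗), forbids the fourth, which leaves no room for another excursion. Hence both have $k=0$. Their starting indices are adjacent modulo 4, which contradicts (∗).

Thus $C$ is positive.

**2. Limit cycle.** Put $X_i=1-x_{p_i}$ and $Y_i=1-x_{q_i}$. Then

$$u_{p_i}=X_{i+2}+Y_{i-1}-K^{-1},\qquad u_{q_i}=\tfrac12-X_i.$$

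In the switching system, $X_i$ tends to 1 when $X_{i+2}+Y_{i-1}<1/K$, and $Y_i$ tends to 1 when $X_i>1/2$. Otherwise they tend to 0.

Write $P_i=R_{p_i}$ and $Q_i=R_{q_i}$. Start with only $X_3$ and $Y_3$ tending to 1. Switch the targets of $X_2,Y_2,X_3,Y_3$ in this order, at

$$E_1=K(P_0+Q_1),\quad E_2=2(E_1-P_2),\quad E_3=\frac{E_2-Q_2-P_1}{1-K^{-1}},\quad E_4=2(E_3-P_3).$$

Relabelling $i\mapsto i+1$ restores the targets. By eq. 5, this quarter of a round acts by the linear map $N$ given by

$$P'=(E_3-P_3,\ P_0,\ P_1,\ E_1-P_2),\qquad Q'=(E_4-Q_3,\ Q_0,\ Q_1,\ E_2-Q_2),$$

and a full round acts by $M=N^4$.

As $K\to\infty$, $N/K$ converges to the rank-one map

$$(P;Q)\longmapsto(P_0+Q_1)\,(2,0,0,1;\,4,0,0,2),$$

whose non-zero eigenvalue is 2. So $N$ has a simple, strictly dominant eigenvalue $\mu\sim2K$, with eigenvector tending to $(2,0,0,1;4,0,0,2)$. For this eigenvector,

$$E_1\sim2K,\qquad E_2\sim4K,\qquad E_3-E_2\to4,\qquad E_4\sim8K.$$

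Hence $E_1<E_2<E_3<E_4<\mu E_1$, and the schedule defines a periodic trajectory in the open unit cube. By symmetry, it suffices to check the four sums that control the $X_i$ on $[E_1,\mu E_1]$.

- $X_0+Y_1$ starts at $1/K$ and decreases.
- $X_1+Y_2$ equals $(P_1+Q_2)/E=o(1/K)$ until $E_2$. It then increases and crosses $1/K$ at $E_3$.
- $X_2+Y_3$ is at least $1/2$, because $Y_3=1-Q_3/E$ is close to 1 until $E_2$, and $X_2\ge1/2$ afterwards.
- $X_3+Y_0$ is at least $1/2$ until $E_4$. It then decreases and reaches $1/K$ at $K(P'_0+Q'_1)=\mu E_1$.

Each $X_i$ has one increasing and one decreasing phase per period. It therefore crosses $1/2$ only at the two scheduled switches of $Y_i$, in the required directions. All crossings are transversal, so the solution is regular, with $\lambda=\mu^4$. Lemma 4 gives bounded trajectories and a stable limit cycle.

**3. Uniqueness of the fixed point.** At a fixed point of the TLN all rates are non-negative, so $v_j,y_j,x_j\in[0,1]$ in every module $j$. Eq. 2 then gives

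$$y_j=1-x_j,\qquad x_j=v_j=\sigma(U_j/\eta),\qquad |U_j-u_j|\le2\varepsilon.$$

Put $\omega=\eta+2\varepsilon$. We may assume $\omega<1/K\le1/6$. We obtain

$$\begin{aligned}X_i>0&\ \Rightarrow\ X_{i+2}+Y_{i-1}<K^{-1}+\omega,&\qquad Y_i>0&\ \Rightarrow\ X_i>\tfrac12-\omega,\\ X_i<1&\ \Rightarrow\ X_{i+2}+Y_{i-1}>K^{-1}-\omega,&Y_i<1&\ \Rightarrow\ X_i<\tfrac12+\omega.\end{aligned}$$

Suppose $X_i=1$. Then $Y_i=1$ and $X_{i+2}=0$, so $X_{i+1}=Y_{i+2}=0$. This forces $X_{i+3}=1$, then $Y_{i+3}=1$, and finally $X_i=0$, a contradiction. So all $X_i<1$.

Suppose $X_i>\frac12-\omega$. Then $X_{i+2}=0$, so $Y_{i-1}>0$ and $X_{i-1}>\frac12-\omega$. Repeating the argument gives $X_{i-2}>\frac12-\omega$, which contradicts $X_{i+2}=0$.

Hence all $Y_i=0$, and then all $X_i>K^{-1}-\omega>0$. The fixed point equations reduce to $\eta x_{p_i}=1-K^{-1}+2\varepsilon-x_{p_{i+2}}$. Since $\eta<1$, the only solution is

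$$x_{p_i}=\frac{1-K^{-1}+2\varepsilon}{1+\eta},\qquad x_{q_i}=1.$$

It is indeed a fixed point, because $0<x_{p_i}<1$ and $U_{q_i}>\eta$ there.

**4. Instability.** On a small closed ball around the fixed point, the gates $g_{q_i}$ are silent and all nodes of the $p$-modules are active. There the $q$-modules evolve independently of the $p$-modules. The difference of two solutions with the same $q$-coordinates thus obeys a linear system with constant coefficients.

Look for an eigenvector $w$ of this system with opposite components on the modules $p_0$ and $p_2$, and zero elsewhere. By eq. 2, it exists with eigenvalue $\nu>0$ when

$$(1+\nu)^2(\nu^2+2\nu+2\varepsilon)=2\varepsilon/\eta.$$

This equation has a positive root because $\eta<1$. So the fixed point is unstable.

Let $Z$ be the closed set of states whose forward trajectories stay in the ball. Two distinct points of $Z$ cannot differ by a multiple of $w$, since their difference would grow like $\exp(\nu t)$. By Fubini's theorem, $Z$ has measure zero.

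Every convergent trajectory tends to the fixed point, so it lies in $Z$ at some integer time. The backward flow maps of eq. 1 are Lipschitz and preserve null sets. The initial states of convergent trajectories therefore form a set of measure zero. □
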